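# Quantum advantage in Hamiltonian learning from classical data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a Hamiltonian from measurements of its Gibbs state is a basic identification task in quantum physics. At constant temperature a classical computer can process the data in polynomial time, even when simulating the system is intractable. The task has therefore been viewed as marking a limit on quantum advantages in identification. We determine its complexity at inverse-polynomial temperature, for two-dimensional lattices and learners that adaptively measure a constant number of qubits at a time. First, we give a family with known interactions and unknown local fields, all of which a quantum computer recovers from logarithmically many classical samples. A classical computer can do so if and only if $\mathsf{PromiseBQP}=\mathsf{PromiseBPP}$. On the hard instances, generating and predicting the data are classically easy. Second, finding any lattice Hamiltonian that fits the data, which always takes only polynomially many samples, is equivalent to approximating quantum partition functions. In particular it is $\mathsf{QMA}$-hard. Both results follow from a construction that hides an arbitrary thermal system inside a lattice Gibbs state, so that few-qubit measurements reveal only its partition function.

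## 1 Introduction

Can a quantum computer help with the step of learning in which a model is inferred from data? Many learning separations do not answer this, because their advantage lies in *evaluating* the learned model. Gyurik and Dunjko [1] distinguished this from *identification*, where the learner only has to name the model.

Molteni, Marshall and Dunjko [2] proved identification separations for quantum functions. They assume that $\mathsf{BQP}$ is hard on average for a level of the polynomial hierarchy, and they require the classical learner to satisfy two conditions beyond PAC learning. They also isolated the main obstacle: a reduction has to supply the learner with data, and quantum functions are unlikely to have classically generatable data. They single out Hamiltonian learning as a task to which identification hardness probably does not extend, and leave its hardness for future work.

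That expectation is correct at constant temperature [3–6]. The known algorithms, however, have a cost exponential in the inverse temperature $\beta$. Part of this cost is statistical, since individual coefficients can be invisible in polynomially many samples [4]. Yet polynomially many samples always suffice to find a Hamiltonian with the right Gibbs state, and Bluhm et al. [7] ask whether polynomial time suffices too. We study this question, and whether a quantum computer changes the answer when both learners receive the same classical data. Our contributions are as follows.

1. We embed any thermal system in the Gibbs state of a two-dimensional Hamiltonian. Its partition function sets the probabilities of a few classical spins. Given those spins, all adaptive few-qubit measurements are classically simulable (Theorem 1). This removes the obstacle of data generation.
2. We give a Hamiltonian learning problem that is $\mathsf{PromiseBQP}$-complete (Theorem 2). The separation needs no extra conditions on the learner, and its worst-case assumption is also necessary.
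3. We show that identification for the class of all two-dimensional Hamiltonians is polynomial-time equivalent to the quantum partition function problem (Theorem 3). Unless $\mathsf{QMA}\subseteq\mathsf{PromiseBQP}$, this answers the question of [7] negatively for learners that, like theirs, measure few qubits at a time and output a Hamiltonian.

Appendix A discusses related work and the origin of the ideas we use.

## 2 Preliminaries

### 2.1 Measurement access

**Definition 1 ($k$-qubit access).** The learner receives copies of a state one after another. On each copy it repeatedly selects at most $k$ qubits that have not yet been measured, specifies a POVM on them, and receives the outcome. Every choice may depend on all earlier outcomes. We call its behavior on one copy a *strategy*.

Throughout, $k$ is an arbitrary constant. Already $k=1$ includes classical shadows in random Pauli bases and the estimation of any Pauli expectation value. A learner is *classical* or *quantum* according to the computer that processes the outcomes.

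### 2.2 Definition of the identification task

Place $N$ qubits on a square grid. Let $P_1,\dots,P_M$ be the nonidentity Pauli strings supported in some $\kappa\times\kappa$ square, for a constant *range* $\kappa$. For $\lambda\in[-1,1]^M$ put
$$H(\lambda)=\sum_a\lambda_aP_a,\qquad \rho_\lambda=\frac{e^{-\beta H(\lambda)}}{\operatorname{Tr}e^{-\beta H(\lambda)}},\qquad \mu_a(\lambda)=\operatorname{Tr}(\rho_\lambda P_a).$$
We write $D$ for relative entropy with natural logarithms.

**Definition 2 (Hamiltonian identification).** Given $N,\beta,\epsilon$ and $k$-qubit access to $\rho_\lambda$, output with probability at least $2/3$ a vector $\lambda'\in[-1,1]^M$ with $D(\rho_\lambda\|\rho_{\lambda'})\le\epsilon$. An efficient learner runs in time $\operatorname{poly}(N,\beta,1/\epsilon)$.

The choice of error measure matters little, because
$$D(\rho_\lambda\|\rho_{\lambda'})+D(\rho_{\lambda'}\|\rho_\lambda)=\beta\sum_a(\lambda'_a-\lambda_a)\big(\mu_a(\lambda)-\mu_a(\lambda')\big).\tag{1}$$
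By (1) and Pinsker's inequality, inverse-polynomial accuracy in relative entropy, in trace distance and in the $\mu_a$ are equivalent goals. So is inverse-polynomial PAC error for the concepts $y\mapsto\sum_ay_a\mu_a(\lambda)$ of [2], under uniform $y\in\{0,1\}^M$. Equation (1) also shows that polynomially many samples suffice: estimate the $\mu_a$ and search for a $\lambda'$ that matches them.

Our hardness results allow a more general output. An *$\epsilon$-fit* of $\rho$ is any sum $K'$ of polynomially many Pauli strings, of any weight and with polynomially bounded real coefficients, such that $D(\rho\,\|\,e^{-K'}/\operatorname{Tr}e^{-K'})\le\epsilon$.

### 2.3 Hidden models

**Definition 3 (Hidden model).** A hidden model of size $\Lambda$ is a Hermitian operator $K=\sum_x|x\rangle\langle x|\otimes K(x)$, where $x$ ranges over bit strings of a fixed length. It is specified by a number $0<\alpha\le\Lambda$ and a circuit $B$ such that $K=\alpha\langle0|B|0\rangle$, with $|0\rangle$ the state of the ancillas. The circuit has at most $\Lambda$ qubits and at most $\Lambda$ two-qubit gates, whose entries are efficiently computable. We write $\mathcal Z(x)=\operatorname{Tr}e^{-K(x)}$.

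In particular $\|K\|\le\Lambda$. Local Hamiltonians of polynomial norm have such descriptions of polynomial size (Appendix B).

## 3 Random generatability of Gibbs states with hard partition functions

**Theorem 1 (Hiding a thermal system).** *For every $k$ there is a range $\kappa$ with the following property. From a hidden model of size $\Lambda$ one can compute, in polynomial time, a range-$\kappa$ Hamiltonian $H$ on $\operatorname{poly}(\Lambda)$ qubits with coefficients in $[-\frac12,\frac12]$, and a number $\beta$ with $2\Lambda\le\beta\le\operatorname{poly}(\Lambda)$. There is one designated qubit, called a spin, for each bit of $x$, and*
$$e^{-\beta H}=\sum_xw(x)\,|x\rangle\langle x|\otimes\omega_x$$
*for density matrices $\omega_x$. Moreover:*

1. *$w(x)=c\,\mathcal Z(x)\,(1\pm2^{-\Omega(\Lambda)})$, with $c$ independent of $x$.*
2. *Given the hidden model and $x$, a classical algorithm answers the measurements of any $k$-qubit strategy on $|x\rangle\langle x|\otimes\omega_x$ with total variation error $\epsilon+2^{-\Omega(\Lambda)}$. Its running time is polynomial in $\Lambda$, $1/\epsilon$ and the description length of the POVMs.*

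*Proof sketch.* The full proof is in Appendix C. We use the clock Hamiltonian of a circuit designed around three ideas.

First, we add a bath whose density of states is $e^{E}$. In a wide energy window, system and bath together have density of states $\mathcal Z(x)e^E$. The circuit rotates one qubit by an angle proportional to the total energy, up to a shift, and the Hamiltonian penalizes this rotation. The total Boltzmann weight is then proportional to $\mathcal Z(x)$. The thermal distribution of the angle does not depend on the hidden system.

Second, the circuit acts on encrypted qubits. The keys are parities that few-qubit measurements cannot read. Each gate is assembled from pieces that use at most three quarters of each key, so the data stay encrypted in the middle of a gate.

Third, every clock step leaves a mark that few-qubit measurements cannot erase, which suppresses interference between distant times. What remains visible is a short list of operators on logarithmically many qubits, with coefficients determined by $x$ and the distribution of the angle. ∎

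## 4 Hardness result for identifying local fields

**Theorem 2 (Quantum advantage in Hamiltonian learning).** *For every $k$ there is a polynomial-time computable family of constant-range two-dimensional Hamiltonians $H_n$, with inverse temperatures $\beta_n=\operatorname{poly}(n)$ and designated spins $0,\dots,J$, such that the states*
$$\rho_h\propto\exp\Big(-\beta_nH_n+\sum_{i=0}^Jh_iZ_i\Big),\qquad h\in[-1,1]^{J+1},$$
*satisfy the following.*

1. *For every inverse-polynomial $\epsilon$, a polynomial-time quantum learner finds all $h_i$ within $\epsilon$, with probability $2/3$. It measures $O(\epsilon^{-2}\log n)$ copies in the computational basis.*
2. *Suppose a polynomial-time classical learner with $k$-qubit access finds $h_0$ within $1/20$, or outputs a $10^{-3}$-fit of $\rho_h$, with probability $2/3$. Then $\mathsf{PromiseBQP}=\mathsf{PromiseBPP}$. Conversely, if these classes are equal, the learner in item 1 can be made classical.*
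3. *The hardness in item 2 holds on a subfamily for which a classical learner, after measuring one copy, can simulate any further $k$-qubit strategy to inverse-polynomial error.*

By item 3, the hardness comes neither from predicting the data nor from generating it. Nor does it come from a convention for naming concepts. The following lemma shows that every Hamiltonian that fits the data reveals the hard quantity.

**Lemma 1 (Every fit reveals the field).** *Let $K_0$ commute with $Z_0$ and let $\rho\propto e^{-K_0+hZ_0}$. Suppose $\rho=(\rho^0+\rho^1)/2$, where spin $0$ has value $s$ in the density matrix $\rho^s$. If $K'$ is an $\epsilon$-fit of $\rho$ with $\epsilon\le1$, then*
$$\big|\operatorname{Tr}[(K'-K_0)(\rho^1-\rho^0)]-2h\big|\le4\sqrt\epsilon .$$

*Proof.* Let $\sigma\propto e^{-K'}$ and $D_s=D(\rho^s\|\sigma)$. Since $\rho$ is block diagonal,
$$D_s=\ln2+\operatorname{Tr}\rho^s(\ln\rho-\ln\sigma).$$
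Hence $(D_0+D_1)/2\le\ln2+\epsilon$, and $\Delta=D_1-D_0$ is the quantity to be bounded. Data processing under measurement of spin $0$ gives $e^{-D_s}\le\operatorname{Tr}(\sigma|s\rangle\langle s|)$. Thus
$$1\ge e^{-D_0}+e^{-D_1}\ge e^{-\epsilon}\cosh(\Delta/2),$$
and $\Delta^2/8\le e^\epsilon-1\le2\epsilon$. ∎

*Proof sketch of Theorem 2.* The full proof is in Appendix D.1. The spins $1,\dots,J$ redundantly encode a quantum circuit with acceptance probability $p$. We choose a hidden model with $\mathcal Z\approx e^{sp}$, where $s$ is spin $0$. A quantum learner estimates this factor and divides it out. For hardness, consider the field $h_0\approx p/2$ that makes $s$ unbiased. By Theorem 1 we can generate the data of that Hamiltonian without knowing $h_0$. The learner then tells us $p$. ∎

## 5 Hardness result for the general identification problem

The *quantum partition function problem* (QPF) asks for $\operatorname{Tr}e^{-\beta'H'}$ within inverse-polynomial relative error. Here $H'$ is an $O(1)$-local Hamiltonian with polynomially bounded terms and $\beta'$ is polynomially bounded. This problem is $\mathsf{QMA}$-hard, and Bravyi et al. [8] showed that it is equivalent to evaluating local observables in Gibbs states.

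**Theorem 3 (Identification is equivalent to evaluation).** *For every $k$ and every sufficiently large constant $\kappa$, Hamiltonian identification with $k$-qubit access is equivalent to QPF under classical randomized polynomial-time Turing reductions. QPF reduces to it even if the learner may output any $\epsilon$-fit. In particular, an efficient quantum learner implies $\mathsf{QMA}\subseteq\mathsf{PromiseBQP}$.*

*Proof sketch.* The full proof is in Appendix D.2. With a QPF oracle, identification is a convex optimization problem, as in [3]. Conversely, apply Theorem 1 with one spin, $K(0)=0$ and $K(1)=\beta'H'$. The field that makes the spin unbiased determines the partition function. We simulate the data for that field and apply Lemma 1. ∎

## 6 Discussion

At constant temperature, Hamiltonian learning is easier than simulation. Theorem 3 shows that this difference disappears at inverse-polynomial temperature. Theorem 2 gives a family in which the data determine every unknown parameter and a quantum computer is exactly the resource needed to extract them.

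Low temperature is necessary. Narayanan's algorithm recovers the coefficients in time $\operatorname{poly}(N)(1/\epsilon)^{O(\beta^2)}$ for $\beta\ge1$ [6]. By adding idle qubits, our results hold with $\beta\le N^\delta$ for any fixed $\delta>0$.

Our Hamiltonians are engineered, and their range grows with $k$. We do not claim that they thermalize quickly under local dynamics. The results also do not cover learners that apply large entangling circuits to the state. It remains open whether similar separations hold for standard models such as the Heisenberg model.

## Reproducibility statement

All results are theoretical. Appendix B states the tools we use, and Appendices C and D contain the full proofs.

## Appendix A. Related works

### A.1 Previous results on learning separations

Bandyopadhyay et al. [9] prove a separation for predicting the dynamics of an unknown Hamiltonian. Their identification step is classical, and they leave open further identification separations for physically motivated tasks. Kurkin et al. [10] prove identification separations for generative models under non-uniform and average-case assumptions.

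### A.2 Previous results on hardness of Hamiltonian learning

For classical models, estimating parameters from sufficient statistics alone can be as hard as approximating the partition function [11, 12]. Theorem 3 has a similar conclusion, but the learner chooses its measurements and keeps the full records. Chen et al. [13] give low-degree evidence that Gibbs states of random nonlocal Hamiltonians are hard to learn. Karaiskos et al. [14] prove $\mathsf{QMA}$-completeness of deciding whether a classical shadow is consistent with some state. Our data, in contrast, are promised to come from a Gibbs state in the class. We know of no earlier quantum–classical separation for processing the data in Hamiltonian learning.

### A.3 Origin of the techniques

The closest antecedent of Theorem 1 is the construction of history states with classically computable local marginals [15, 16]. We need to simulate measurements of all qubits, in a thermal state that does not satisfy all constraints and whose weight encodes an arbitrary partition function.

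We use Kitaev's clock [17] in the layout of [18], the quantum one-time pad [19], and parity-based data hiding in the spirit of [20]. Equation (2) below is the known Reed–Muller identity for $\pi/8$ rotations [21]. The bath is the textbook route to the canonical ensemble, used algorithmically in [22]. Sampling from a truncated signed distribution follows [23].

## Appendix B. Tools

**Block encodings [24].** Descriptions as in Definition 3 are closed under products and linear combinations. The constants $\alpha$ multiply and add, respectively. Given a description of size $\Lambda$ of a Hermitian $K$, and $|t|\le1$, one can efficiently construct a circuit of size $\operatorname{poly}(\Lambda,\log(1/\delta))$ that maps $|\psi\rangle|0\rangle$ to $e^{itK}|\psi\rangle|0\rangle$ within error $\delta$, for all unit vectors $\psi$.

**Solovay–Kitaev theorem [17].** Up to a phase and error $\delta$, any two-qubit gate can be efficiently written as $\operatorname{polylog}(1/\delta)$ Clifford and $T$ gates. Each of these is, up to a phase, a product of $O(1)$ rotations $e^{i\pi P/8}$, with $P$ a Pauli string of weight one or two.

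**Perturbation.** If $X,Y$ are Hermitian and $\|X-Y\|\le\eta$, then $\|e^{-X}-e^{-Y}\|_1\le(e^\eta-1)\operatorname{Tr}e^{-Y}$. Indeed, Hölder's inequality bounds the $j$-th term of the Dyson series by $\eta^j\operatorname{Tr}e^{-Y}/j!$.

## Appendix C. Proofs regarding random generatability

We prove Theorem 1. Constants may depend on $k$. We may assume that $\Lambda$ exceeds any given constant. *Negligible* means $2^{-\Omega(\Lambda)}$.

### C.1 Operators that few-qubit measurements cannot see

For a strategy, let $E_\tau$ be the POVM element of the record $\tau$. Define
$$\|Y\|_{\rm m}=\sup_{\text{strategies}}\ \sum_\tau|\operatorname{Tr}(E_\tau Y)|\ \le\ \|Y\|_1 .$$
Strategies may stop early. We write $\|F\|_2^2=\operatorname{Tr}(F^\dagger F)/\dim$ for the normalized Hilbert–Schmidt norm.

A *block* consists of $b=k+1$ qubits. Let $A$ exchange $|0^b\rangle$ and $|1^b\rangle$ and fix the other basis states. It is a Hermitian unitary. Put $\theta=(1-2^{-b})^{1/(2k)}<1$.

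**Lemma 2.** *Let $F=A^{\otimes w}\otimes F'$ act on $q$ qubits, and let $|y\rangle$ be a basis state of further qubits. Then $\big\||y\rangle\langle y|\otimes F/2^q\big\|_{\rm m}\le\theta^w\|F\|_2$.*

*Proof.* Absorb $|y\rangle$ into the POVMs. We may refine all POVM elements to rank one and continue until every qubit is measured, since this only increases the sum.

Run the strategy on the maximally mixed state. Set $F_0=F$. After an outcome proportional to $|\phi\rangle\langle\phi|$, with $\phi$ a unit vector, set $F_{j+1}=\langle\phi|F_j|\phi\rangle$. This is an operator on the unmeasured qubits. The final $F_{\rm end}$ is a scalar, and the sum to be bounded equals $\mathbb E|F_{\rm end}|$.

Consider one step, which measures a set $S$. For any operator $G$ on $S$,
$$\mathbb E|\langle\phi|G|\phi\rangle|^2\le\mathbb E\|G\phi\|^2=\|G\|_2^2.$$
If $G^2=0$, this bound improves by a factor of two. To see this, let $\Pi$ project onto the range of $G$, so that $G=\Pi G(1-\Pi)$, and let $p=\|\Pi\phi\|^2$. Then $|\langle\phi|G|\phi\rangle|^2$ is at most $p\|G\phi\|^2$ and at most $(1-p)\|G^\dagger\phi\|^2$. Averaging these bounds with weights $1-p$ and $p$ gives at most $(\|G\phi\|^2+\|G^\dagger\phi\|^2)/4$, whose expectation is $\|G\|_2^2/2$.

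Expanding $F_j$ in Pauli strings on the qubits outside $S$ shows that $\mathbb E\|F_{j+1}\|_2^2\le\|F_j\|_2^2$, conditioned on the past.

Now suppose $S$ meets one of the $w$ blocks for the first time. That copy of $A$ is still a tensor factor of $F_j$. Split it into its diagonal part, $|0^b\rangle\langle1^b|$ and $|1^b\rangle\langle0^b|$. Some qubit of the block lies outside $S$, and on that qubit the three parts remain orthogonal after the measurement. Each off-diagonal part carries a fraction $2^{-b}$ of $\|F_j\|_2^2$. Its coefficients on $S$ square to zero, so it loses at least half of this in expectation. Hence $\mathbb E\|F_{j+1}\|_2^2\le(1-2^{-b})\|F_j\|_2^2$.

Let $n_j$ count such steps among the first $j$. Then $(1-2^{-b})^{-n_j}\|F_j\|_2^2$ is a supermartingale, and $n_{\rm end}\ge w/k$ on every path. Therefore $\mathbb E|F_{\rm end}|^2\le\theta^{2w}\|F\|_2^2$, and Cauchy–Schwarz finishes the proof. ∎

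### C.2 Construction of the Hamiltonian

**Step 1: the logical program.** There are $\nu=\operatorname{poly}(\Lambda)$ logical qubits, consisting of:

- a copy of $x$ and the system on which $K(x)$ acts;
- a bath of $12\Lambda$ qubits holding an integer $a\in\{1,\dots,2^{12\Lambda}\}$;
- a flag qubit $f$ and work qubits.

Put
$$\Phi=\frac{K+\ln a-4\Lambda}{6\Lambda},\qquad\text{so that }\|\Phi\|\le1 .$$
By Appendix B and reversible arithmetic, there is a product $V$ of $\operatorname{poly}(\Lambda)$ rotations $e^{i\pi P/8}$, each of weight one or two, with the following property. On states whose work qubits are zero, $V$ agrees with $e^{iX_f\Phi}$ up to a global phase and error $2^{-\Lambda}$.

The program is a list of *instructions*. It checks, one qubit at a time, that the copy equals $x$ and that the work qubits and flag are $0$. It then performs the rotations of $V$. Finally it checks again that the flag is $0$.

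**Step 2: the keys.** Choose $m=O(\nu+\Lambda)$ with $4^\nu\theta^m\le2^{-\Lambda}$. Each logical qubit $i$ receives two keys, $(i,X)$ and $(i,Z)$, each made of $4m$ blocks. A logical Pauli string $Q$ *uses* $(i,X)$ if $Q_i\in\{X,Y\}$, and uses $(i,Z)$ if $Q_i\in\{Z,Y\}$. Distinct strings use distinct sets of keys.

Let $B_j(Q)$ apply $A$ to the $j$-th block of every key used by $Q$. Define
$$\bar Q=Q\,B_1(Q)\cdots B_{4m}(Q).$$
Then $\bar Q=\mathcal EQ\mathcal E^\dagger$ for a unitary $\mathcal E$. It applies $Z_i$ when $A^{\otimes4m}=-1$ on key $(i,X)$, and then $X_i$ when $A^{\otimes4m}=-1$ on key $(i,Z)$. We write $\bar G=\mathcal EG\mathcal E^\dagger$ for every logical operator $G$.

**Step 3: the physical circuit.** Add a probe qubit $c$. Let $R$ be a product of some of the commuting factors $P,B_1(P),\dots,B_{4m}(P)$. Let $\mathcal M(R)$ be the circuit that applies a Hadamard gate to $c$, then the factors of $R$ one at a time controlled by $c$, then another Hadamard gate. It satisfies $\mathcal M(R)^2=1$ and $\mathcal M(R)Z_c\mathcal M(R)=Z_cR$.

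A check of qubit $i$ consists of $\mathcal M(\bar Z_i)$ applied twice. A penalty will inspect the probe in between.

For a rotation about $P$, write $\bar P=R_1R_2R_3R_4$. Each $R_e$ contains one quarter of the factors $B_j(P)$, and $R_1$ also contains $P$. Put $R_S=\prod_{e\in S}R_e$. For each of the fourteen nonempty proper subsets $S$ of $\{1,2,3,4\}$, apply the *gadget*
$$\mathcal M(R_S)\,e^{-i\pi Z_c/8}\,\mathcal M(R_S)=e^{-i\pi Z_cR_S/8}.$$
The sum of $R_S$ over all sixteen subsets is $\prod_e(1+R_e)$, whose eigenvalues are $0$ and $16$. Therefore
$$\prod_{\emptyset\ne S\subsetneq\{1,2,3,4\}}e^{-i\pi Z_cR_S/8}=e^{i\pi Z_c(1+\bar P)/8}.\tag{2}$$
With the probe in $|0\rangle$, this is the encrypted rotation up to a phase. Every gate of the circuit acts on $O(1)$ qubits.

**Step 4: the layout.** Arrange the qubits of this circuit on a line, with the probe first. Insert swaps so that each gate acts on consecutive positions. Take a grid of cells with one column per position, one row per gate, and one additional final row. Each cell holds a data qubit. The circuit's qubits start in the first row, and the other data qubits are spares.

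Number the cells outside the final row by $t=1,\dots,T$ in snake order. Give each of them a clock qubit and $u$ *marker* blocks. The unitary $U_t$ does three things:

1. It applies the gate of its row, if cell $t$ is the first cell in the support of that gate.
2. It swaps the data qubit of the cell with the one below.
3. It applies $A$ to each marker block of the cell.

Let $g=O(1)$ bound the number of data qubits on which any $U_t$ acts. Choose the constant $u$ so that
$$\sqrt2\,\theta^{u-g}\le\theta.\tag{3}$$
The product $U_{\le t}=U_t\cdots U_1$ is a prefix of the circuit of Step 3 followed by a known permutation of the data qubits, tensored with $A$ on the markers of the first $t$ cells.

**Step 5: the terms.** The legal clock states are $|t\rangle=|1^t0^{T-t}\rangle$. We regard clock qubits $0$ and $T+1$ as fixed to $1$ and $0$. The Hamiltonian is the sum of the following terms:

- the clock terms $|01\rangle\langle01|_{t,t+1}$;
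- the propagation terms $\tfrac12|1\rangle\langle1|_{t-1}\otimes\big(1-|1\rangle\langle0|_t\otimes U_t-|0\rangle\langle1|_t\otimes U_t^\dagger\big)\otimes|0\rangle\langle0|_{t+1}$;
- a penalty at time $0$ if the probe is $1$;
- for each check, a penalty if the probe differs from the required value, at the time when the first $\mathcal M(\bar Z_i)$ is completed.

A penalty at time $t$ is $|10\rangle\langle10|_{t,t+1}$ times a projector on the current position of the probe. When the required value is $x_i$, the projector reads it from spin $i$, a new qubit placed in cell $t$. The spins occur only in these diagonal terms, so $H=\sum_x|x\rangle\langle x|\otimes H_x$.

All terms are positive semidefinite and have constant range. Spread each cell over a constant-size square and fill up the grid with idle qubits. Let $N=\operatorname{poly}(\Lambda)$ be the total number of qubits, and set
$$\gamma=\frac1{2(T+1)^2},\qquad\beta=\frac{10^3N\Lambda^2}{\gamma}.$$
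To meet the normalization in Theorem 1, finally drop the identity component of $H$ and rescale $H$ and $\beta$ by reciprocal constants. This changes only $c$, so we work with the original normalization below.

### C.3 The Gibbs state

Let $\Gamma$ be the joint dimension of the key, spare, marker and idle qubits.

**Lemma 3.** *Item 1 of Theorem 1 holds. Moreover, $\omega_x$ is negligibly close in trace norm to*
$$\sum_{t,t'}|t'\rangle\langle t|\otimes U_{\le t'}\big(|0\rangle\langle0|_c\otimes\bar G_{t't}/\Gamma\big)U_{\le t}^\dagger,\tag{4}$$
*where the $G_{t't}$ are logical operators with $\|G_{t't}\|_1\le1$. Given $x$, the following numbers can be computed in time $\operatorname{poly}(\Lambda,1/\epsilon)$, within $\epsilon$ plus a negligible error:*

- *$\operatorname{Tr}G_{t't}$;*
- *$\operatorname{Tr}(G_{t't}Z_i)$ for each initially checked qubit $i$;*
- *$\operatorname{Tr}(VG_{t't}V^\dagger Z_f)$.*

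*Proof.* **Reduction to small blocks.** The legal clock space is invariant, and $H_x\ge1$ on its complement. On the legal space, conjugation by $\sum_t|t\rangle\langle t|\otimes U_{\le t}\mathcal E$ turns $H_x$ into
$$L_0+\sum_j|t_j\rangle\langle t_j|\otimes\Pi_j,\qquad\text{where }\langle v|L_0|v\rangle=\tfrac12\sum_t\|v_t-v_{t-1}\|^2 .$$
The projector at time $0$ is $|1\rangle\langle1|_c$. An initial check that qubit $i$ has value $y$ gives $(1-(-1)^yZ_cZ_i)/2$. By (2), the final projector commutes with $Z_c$ and equals $V^\dagger|1\rangle\langle1|_fV$ when the probe is $0$.

For any projector $\Pi$ and any $t$, telescoping from $t_j$ to $t$ and applying Cauchy–Schwarz gives $\|\Pi v_t\|^2\le(2T+1)(\langle v|L_0|v\rangle+\|\Pi v_{t_j}\|^2)$. Summing over $t$,
$$\gamma\|\Pi v\|^2\le\langle v|L_0|v\rangle+\|\Pi v_{t_j}\|^2.\tag{5}$$

Let $\mathcal G$ be the subspace with a legal clock, probe $0$, work qubits $0$ and copy $x$. The projectors for the probe, work and copy checks commute. In each of their joint eigenspaces other than $\mathcal G$, one of them equals $1$. By (5), the compression of $H_x$ to $\mathcal G^\perp$ is at least $\gamma$.

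Only the final check can fail to preserve $\mathcal G$. On $\mathcal G$ its projector agrees with $e^{-iX_f\Phi}|1\rangle\langle1|_fe^{iX_f\Phi}$ up to $O(2^{-\Lambda})$, and the latter preserves $\mathcal G$. Hence $H_x$ is within $O(2^{-\Lambda})$ in operator norm of a direct sum of two parts. One is its compression to $\mathcal G^\perp$. The other is $\bigoplus_\varphi L(\varphi)\otimes1_\Gamma$ on $\mathcal G$, where
$$L(\varphi)=L_0+|t_1\rangle\langle t_1|\otimes|1\rangle\langle1|+|t_2\rangle\langle t_2|\otimes e^{-i\varphi X}|1\rangle\langle1|e^{i\varphi X}$$
acts on the clock and flag. Here $t_1,t_2$ are the times of the two flag checks. The index runs over $\varphi=(E+\ln a-4\Lambda)/(6\Lambda)$, for all $a$ and all eigenvalues $E$ of $K(x)$, with multiplicity.

By the perturbation bound, passing to this direct sum causes a negligible relative error in $e^{-\beta H_x}$, in trace norm. The part on $\mathcal G^\perp$ has Boltzmann weight at most $2^Ne^{-\beta\gamma}$, which is negligible.

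The sum of the two flag projectors is at least $1-\cos\varphi\ge\varphi^2/3$. Applying (5) to both gives the lower bound in
$$\gamma\varphi^2/6\le\lambda_{\min}(L(\varphi))\le\varphi^2.\tag{6}$$
The upper bound comes from the uniform clock state with flag $0$.

**Summing over the bath.** Consider the functions
$$F(\varphi)=\operatorname{Tr}\big[e^{-\beta L(\varphi)}(C\otimes O)\big],$$
where $C$ is $1$ or $|t\rangle\langle t'|$, and $O$ is $1$, $Z$ or $e^{-i\varphi X}Ze^{i\varphi X}$. By (6) and Duhamel's formula, $|F|$ and $|F'|$ are at most $\operatorname{poly}(\Lambda)e^{-\beta\gamma\varphi^2/6}$. Define
$$I[F]=6\Lambda\int_{-1/6}^{1/6}F(\varphi)\,e^{6\Lambda\varphi}\,d\varphi .$$

The terms with $|\varphi|>1/6$ contribute at most $\operatorname{poly}(\Lambda)2^Ne^{-4N}$ to $\sum_\varphi F(\varphi)$. For fixed $E$, the window $|\varphi|\le1/6$ is an interval of values of $a$ contained in $[e^{2\Lambda},e^{6\Lambda}]\subset[1,2^{12\Lambda}]$. On this interval, the sum of $F$ over integers $a$ differs from its integral by at most the total variation of $F$ plus $2\sup|F|$. This is $\operatorname{poly}(\Lambda)$. Since $a=e^{4\Lambda-E+6\Lambda\varphi}$, the integral equals $e^{4\Lambda-E}I[F]$. As $e^{4\Lambda-E}\ge e^{3\Lambda}$, summing over $E$ yields
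$$\sum_\varphi F(\varphi)=e^{4\Lambda}\mathcal Z(x)\big(I[F]\pm2^{-\Omega(\Lambda)}\big).\tag{7}$$

Let $F_0=\operatorname{Tr}e^{-\beta L(\varphi)}$. Integrating over $[0,\beta^{-1/2}]$ and using (6) gives $I[F_0]\ge\beta^{-1/2}$. Thus the Boltzmann weight of $\mathcal G$ exceeds $1$, and
$$w(x)=\Gamma e^{4\Lambda}I[F_0]\,\mathcal Z(x)\,(1\pm2^{-\Omega(\Lambda)}).$$
This proves item 1 of Theorem 1.

Let $G_{t't}$ be the clock blocks of the normalized Gibbs state on $\mathcal G$, as a state of the clock and the logical qubits. Undoing the conjugation gives (4).

**Computing the coefficients.** For copy and work qubits, $\operatorname{Tr}(G_{t't}Z_i)=\pm\operatorname{Tr}G_{t't}$ with a known sign. By (7), each of the other listed numbers equals $I[F]/I[F_0]$, up to a negligible error, for one of the functions $F$ above. Since $6\Lambda\varphi-\beta\gamma\varphi^2/6\le1$, the integrands and their derivatives are polynomially bounded. The matrix $L(\varphi)$ has dimension $2(T+1)$. A Riemann sum therefore evaluates these ratios in polynomial time. ∎

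### C.4 The simulator

A *string* is a Pauli string on the logical qubits, tensored with $A$ on some key blocks. Its *length* is the number of those blocks.

**Lemma 4.** *Let $C$ be a prefix of the circuit for a rotation about $P$, or for a check with $P=Z_i$. For every logical Pauli string $Q$, the operator $C(|0\rangle\langle0|_c\otimes\bar Q)C^\dagger$ is an explicit sum of $O(1)$ terms $o\otimes\Sigma$. Here $o$ acts on the probe, $\|o\|\le1$, and $\Sigma$ is a string. The sum can be chosen so that:*

1. *If $Q\notin\{1,P\}$, all strings have length at least $m$.*
2. *If $Q=P$ and the instruction is a rotation, all strings have length at least $m$.*
3. *If $Q\in\{1,P\}$, the Pauli part of every string is $1$ or $P$.*

*Proof.* A completed gadget is a combination of $1$ and $Z_cR_S$. A prefix of a gadget or check consists of probe gates and at most two controlled products of factors of $\bar P$. Each controlled product has the form $|0\rangle\langle0|\otimes1+|1\rangle\langle1|\otimes R$. Expanding gives $O(1)$ terms. In each, $\Sigma$ equals $\bar Q$ times a product of factors of $\bar P$, up to a phase. This also proves item 3.

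For each $j$, consider the keys whose $j$-th block carries $A$ in $\Sigma$. These are either the keys used by $Q$, or the keys used by exactly one of $Q$ and $P$. Both sets are nonempty when $Q\notin\{1,P\}$. This proves item 1.

For item 2, note that $\bar P$ commutes with every gate of the instruction, and that completed gadgets preserve $|0\rangle\langle0|_c\otimes1$. The operator therefore equals $\bar P\,C'(|0\rangle\langle0|_c\otimes1)C'^\dagger$, where $C'$ is a prefix of the current gadget. That gadget omits at least one $R_e$. The $m$ factors $B_j(P)$ of this $R_e$ survive in every term. ∎

*Proof of item 2 of Theorem 1.* **Expansion.** Fix $t\le t'$ in (4) and put $d=t'-t$. The terms with $t>t'$ are handled by taking adjoints. Write $U_{\le t'}=U_{t'}\cdots U_{t+1}U_{\le t}$.

Let $P$ be the Pauli string of the instruction in progress at time $t$. At a boundary between instructions, either one may be used. Let $G'$ be $G_{t't}$ conjugated by the rotations preceding this instruction. Expand
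$$\bar G'=2^{-\nu}\sum_Qg_Q\bar Q,\qquad g_Q=\operatorname{Tr}(G'Q),\qquad|g_Q|\le1 .$$
By Lemma 4, the $(t',t)$ term of (4) is a sum of $O(1)$ *pieces* for each $Q$. Up to the known permutation of data qubits, a piece has the form
$$g_Q\,|t'\rangle\langle t|\otimes U_{t'}\cdots U_{t+1}\,\frac{o\otimes\Sigma\otimes1}{2^\nu\Gamma}.$$

**Bounding a piece.** The operator $|t'\rangle\langle t|$ is $|1^d\rangle\langle0^d|$ tensored with a basis projector. So a piece, together with the spins, has the form $|y\rangle\langle y|\otimes F/2^q$ with $\|F\|_2\le2^{1+d/2}|g_Q|$.

Suppose $\Sigma$ has length $w$. The unitaries $U_{t+1},\dots,U_{t'}$ touch at most $gd$ of its blocks, and they apply $A$ to $ud$ marker blocks. Hence $F$ has at least $w+(u-g)d$ tensor factors $A$. Lemma 2 and (3) give
$$\|\text{piece}\|_{\rm m}\le2\,|g_Q|\,\theta^{w+d}.\tag{8}$$

**Truncation.** Keep only the pieces with $w+d\le\ell$, for some $\ell<m$. By Lemma 4 and (8), the discarded pieces have total norm $O(T^24^\nu\theta^m+T^2\theta^\ell)$. A choice $\ell=\min\{m-1,\,O(\log(\Lambda/\epsilon))\}$ makes this at most $\epsilon/(2N)$ plus a negligible amount.

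By Lemma 4, a retained piece has $Q=1$, or has $Q=Z_i$ during a check of qubit $i$. Its coefficient is therefore one of the numbers computed in Lemma 3. There are $O(T^2)$ such pieces, so by (8) inverse-polynomial accuracy in the coefficients suffices. We obtain an explicit Hermitian operator $\tilde\omega$ with
$$\big\||x\rangle\langle x|\otimes\omega_x-\tilde\omega\big\|_{\rm m}\le\eta:=\epsilon/N+2^{-\Omega(\Lambda)}.$$

Each retained piece is an operator on $O(\ell)$ qubits, tensored with single-qubit states. For any partial record $\tau$, the operator $E_\tau$ is a tensor product over sets of at most $k$ qubits. The trace of $E_\tau$ against a piece thus factorizes, with one factor on $O(k\ell)$ qubits and all others on at most $k$. Hence $\tilde p(\tau)=\operatorname{Tr}(E_\tau\tilde\omega)$ is computable in polynomial time.

**Sampling.** After a record $\tau$, answer the next measurement with outcome $r$ with probability proportional to $\max\{\tilde p(\tau r),0\}$. Answer arbitrarily if all these numbers vanish.

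Let $p$ be the true distribution. The total variation error of this conditional distribution, multiplied by $p(\tau)$, is at most $\sum_r|p(\tau r)-\tilde p(\tau r)|$. Summed over the records of a given length, this is at most $\eta$. There are at most $N$ measurements, so a hybrid argument bounds the total error by $N\eta$. ∎

## Appendix D. Proofs of the theorems concerning the identification task

### D.1 Proof of Theorem 2

**The family.** Let $z\in\{0,1\}^n$ describe a quantum circuit $C_z$ on $q$ qubits, where $n\le q\le\operatorname{poly}(n)$. Let $p(z)$ be its acceptance probability on input $|0^q\rangle$. Distinguishing $p(z)\ge2/3$ from $p(z)\le1/3$ is $\mathsf{PromiseBQP}$-complete.

Put $x=(s,y)$, where $s$ is spin $0$ and $y$ consists of $n$ groups of $2n+1$ spins. Let $z(y)$ be the string of group majorities. Let $\Pi=|0^q\rangle\langle0^q|$, let $\Pi_{\rm acc}$ be the accepting projector, and define
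$$K(s,y)=-s\,\Pi C_{z(y)}^\dagger\Pi_{\rm acc}C_{z(y)}\Pi+2q(1-\Pi).$$
By Appendix B, using a universal circuit controlled by $y$, this is a hidden model of size $\Lambda=\operatorname{poly}(n)$, with $\Lambda\ge n$. The first term equals $-s\,p(z(y))\,\Pi$, so
$$\mathcal Z(s,y)=e^{s\,p(z(y))}+(2^q-1)e^{-2q}.$$

Take $H_n,\beta_n$ from Theorem 1. In $\rho_h$, the state conditioned on the spins is $\omega_x$, and
$$\Pr[x]\ \propto\ e^{s\,p(z(y))}\prod_ie^{h_i(-1)^{x_i}}\,\big(1\pm2^{-\Omega(n)}\big).\tag{9}$$

**The quantum learner.** Let $v(x)=e^{-s\,p(z(y))}\in[1/e,1]$. By (9),
$$\frac{\mathbb E[(-1)^{x_i}v(x)]}{\mathbb E[v(x)]}=\tanh h_i\pm2^{-\Omega(n)} .$$
The learner draws $O(\epsilon^{-2}\log n)$ samples. It estimates each $v(x)$ within a small constant multiple of $\epsilon$ by running $C_{z(y)}$. By Hoeffding's inequality and a union bound, all empirical ratios are accurate to a small constant multiple of $\epsilon$. The learner clips them to $[-\tanh1,\tanh1]$ and applies $\operatorname{artanh}$, which is Lipschitz on that interval. This proves item 1.

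The quantum computer is used only to estimate acceptance probabilities. If $\mathsf{PromiseBQP}=\mathsf{PromiseBPP}$, this can be done classically, which proves the converse in item 2.

**Classical hardness.** Given $z$, set $h_i=(-1)^{z_j}$ for every spin $i$ in group $j$. Let $\pi_z$ be the product distribution on $y$ with these fields. Each spin agrees with its bit $z_j$ with probability above $0.88$. So $z(y)=z$ except with probability $2^{-\Omega(n)}$.

The first factor in (9) lies in $[1,e]$. Hence, conditioned on either value of $s$, the distribution of $y$ is $2^{-\Omega(n)}$-close to $\pi_z$. Also, the field $h_0$ that makes $s$ exactly uniform satisfies
$$2h_0=p(z)\pm2^{-\Omega(n)} .$$
It lies in $[-1,1]$. These choices of $h$ form the hard subfamily.

To simulate one copy, draw a uniform $s$ and $y\sim\pi_z$, and run the simulator of Theorem 1. This uses only $z$. Since one measured copy reveals $z$ with overwhelming probability, the simulation claim in item 3 follows.

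Run the classical learner on simulated copies, with an error per copy small enough that the total error is below $1/20$. If the learner estimates $h_0$ within $1/20$, we obtain $p(z)$ within $0.1+o(1)$.

If it outputs a $10^{-3}$-fit $K'$, apply Lemma 1 with the known operator $K_0=\beta_nH_n-\sum_{i\ge1}h_iZ_i$. We can simulate $\rho^0$ and $\rho^1$ separately. Every Pauli string can be measured one qubit at a time, so we can estimate $\operatorname{Tr}[(K'-K_0)(\rho^1-\rho^0)]$ within $0.01$, with high probability, in polynomial time. This gives $p(z)$ within $4\sqrt{10^{-3}}+0.01+o(1)<1/6$.

In either case we decide the $\mathsf{PromiseBQP}$-complete problem with probability at least $0.6$, and repetition amplifies this. ∎

### D.2 Proof of Theorem 3

**QPF reduces to identification.** Let $H'$ act on $n'$ qubits, and let $\delta$ be the required relative error. Take one spin, with $K(0)=0$ and $K(1)=\beta'H'$. This is a hidden model of polynomial size $\Lambda$, and we may assume $\Lambda\ge1/\delta$. Apply Theorem 1 and put $h=\frac12\ln(w(1)/w(0))$. Then
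$$2h=\ln\operatorname{Tr}e^{-\beta'H'}-n'\ln2\pm2^{-\Omega(\Lambda)} .$$

Since $|h|\le\Lambda\le\beta/2$, the Hamiltonian $H-(h/\beta)Z_0$ belongs to the class of Definition 2. In its Gibbs state the spin is exactly uniform. We can therefore simulate $k$-qubit access to it without knowing $h$, by drawing the spin and applying Theorem 1.

Run the learner with $\epsilon=(\delta/20)^2$ to obtain a fit $K'$. Estimate $\operatorname{Tr}[(K'-\beta H)(\rho^1-\rho^0)]$ within $\delta/10$, as in Appendix D.1. By Lemma 1, this gives $\ln\operatorname{Tr}e^{-\beta'H'}$ within $\delta/2$, with probability at least $0.6$. Taking a median amplifies the success probability.

**Identification reduces to QPF.** The function
$$\lambda'\mapsto D(\rho_\lambda\|\rho_{\lambda'})=\ln\operatorname{Tr}e^{-\beta H(\lambda')}+\beta\lambda'\cdot\mu(\lambda)+\operatorname{Tr}\rho_\lambda\ln\rho_\lambda$$
is convex and has minimum $0$ on $[-1,1]^M$. Its gradient is $\beta(\mu(\lambda)-\mu(\lambda'))$, which has norm at most $2\beta\sqrt M$.

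Single-qubit measurements give $\mu(\lambda)$ to any inverse-polynomial accuracy. Finite differences of the QPF oracle do the same for $\mu(\lambda')$, because the second derivative of the log-partition function in each coordinate is at most $\beta^2$.

Run $r$ steps of projected gradient descent, with error at most $\eta$ in each coordinate of the gradient. The average iterate has value $O(\beta M/\sqrt r+M\eta)$. Polynomially large $r$ and $1/\eta$ make this at most $\epsilon$. ∎
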